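# A Short Analysis of Filtering for Robust Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prasad, Balakrishnan and Ravikumar showed that a randomized filter, which discards one sample at a time, recovers with high probability the mean of any large subset with bounded covariance. In this paper, we prove their theorem, for the same algorithm and with explicit constants, from one application of the Cauchy–Schwarz inequality and a union bound. We also give an elementary construction of such a subset for heavy-tailed and Huber-contaminated samples. Together, the two arguments recover their guarantees for the filter in both models, assuming only a finite covariance.

## 1 Introduction

A few extreme observations can ruin the sample mean. Robust statistics has two standard models for such observations.

**Heavy Tailed Model.** The samples $x_1,\dots,x_n\in\mathbb R^p$ are drawn independently from a distribution $P$ with mean $\mu$ and covariance $\Sigma\neq0$, and nothing else is assumed. The target, with probability $1-\delta$, is an error of order

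$$\mathrm{OPT}_{n,\Sigma,\delta}=\sqrt{\frac{\operatorname{tr}\Sigma}{n}}+\sqrt{\frac{\|\Sigma\|\log(1/\delta)}{n}}.$$

Lugosi and Mendelson [2] attained this rate, and Hopkins [3] did so in polynomial time.

**Huber's $\epsilon$-Contamination Model.** The samples are instead drawn from

$$P_\epsilon=(1-\epsilon)P+\epsilon Q, \tag{1}$$

where $Q$ is arbitrary. An error of order $\sqrt{\epsilon\|\Sigma\|}$ is then unavoidable in the worst case. Efficient high-dimensional estimators begin with [4, 5], and spectral filtering attains this dependence on $\epsilon$ [6].

Prasad, Balakrishnan and Ravikumar [1] showed that a single filter handles both models. All their guarantees for it rest on one theorem, which concerns an arbitrary point set containing a large subset of bounded covariance [1, Section 3, Theorem 2].

**Contributions.** Our main contribution is a short proof of that theorem. We compare the residuals of the current set with those of the good set, as vectors in $\mathbb R^n$. Their difference sums to zero and is constant on the common points, so it has little mass there. If the filter stops, this says that its output is accurate. If the filter continues, it says that a good point is unlikely to be deleted. A reader interested only in this result needs Algorithm 1, Theorem 2 and Appendix A.2.

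To pass to random samples, [1] uses vector and matrix Bernstein inequalities. We replace both by one potential function and Markov's inequality (Theorem 1). This also removes the logarithmic losses and fourth-moment assumptions from their guarantees for the filter.

**Related Works.** The proof of the filtering theorem in [1] has three parts: a certificate that small covariance implies an accurate mean, a comparison of the scores of good and bad points, and a martingale analysis of the deletions, following Xu, Caramanis and Mannor [7]. The shortest later treatments of filtering that we know [8, 9, 10, 11] keep this plan. Those that use soft weights replace the martingale by a deterministic invariant, but they analyze a different algorithm.

The certificate principle is due to [4, 6], and our inequality (5) is a form of it. Its closest relatives are [8, Lemma 2.4] and the comparison of means in total variation used in [1] and [9, Section 2]. The gain from stating it for residual vectors is that the score comparison becomes a triangle inequality. The usual union bound for a binomial tail then finishes the proof.

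The statistical rates below are known. Depersin and Lecué [12] attain them with another algorithm. Diakonikolas, Kane and Pensia [13] obtain them for filtering up to a logarithmic factor, using minimax duality and the Talagrand and matrix Bernstein inequalities. Oliveira, Rico and Thompson [14] remove that factor from the underlying stability bound, using concentration of counting and truncation processes. Our construction instead adapts the barrier method of Batson, Spielman and Srivastava [15], as randomized by Srivastava and Vershynin [16]. Its potential is familiar from self-normalized martingale bounds [17], and the quadratic bound (3) is in the spirit of Catoni [18].

**Notation and some definitions.** We write $\|\cdot\|$ for the Euclidean and operator norms, $r(\Sigma)=\operatorname{tr}\Sigma/\|\Sigma\|$ for the effective rank, and $\lesssim$ for inequality up to a universal factor. For nonempty $S\subseteq[n]$, let

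$$\mu_S=\frac1{|S|}\sum_{i\in S}x_i,\qquad \Sigma_S=\frac1{|S|}\sum_{i\in S}(x_i-\mu_S)(x_i-\mu_S)^T.$$

For $u\in\mathbb R^n$ and $A\subseteq[n]$, $u_A$ is the restriction of $u$ to $A$, and $\mathbf 1_A$ is the indicator vector of $A$.

## 2 A Sequential Oracle

In this section, we show that a sample from either model contains a large well-behaved subset. As in [1], the subset is chosen by an oracle that knows $P$ and which samples came from it. The estimator only needs the subset to exist. The oracle of [1] keeps the points in a fixed ball around $\mu$. Ours reads the points in order, and rejects a point if it is too large in a direction already heavily used by the accepted points.

Let $C_0$ be the universal constant fixed in Appendix A.1. Given $\delta\in(0,1)$ and a scale $\sigma>0$ with $\sigma^2\ge C_0\|\Sigma\|$, put

$$\alpha=\frac{C_0\operatorname{tr}\Sigma}{n\sigma^2}+2\epsilon+\frac{\log(1/\delta)}{n}. \tag{2}$$

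**Theorem 1.** *Let $x_1,\dots,x_n$ be independent samples from (1), and suppose $\alpha\le1/2$. With probability at least $1-\delta$, there is a set $G\subseteq[n]$ with*

$$n-|G|\le\alpha n,\qquad \|\Sigma_G\|\le\sigma^2,\qquad \|\mu_G-\mu\|\le\sigma\sqrt{2\alpha}.$$

**Remark:** The heavy-tailed model is the case $\epsilon=0$.

## 3 Efficient Estimation

In this section, we state the main theorem and derive its consequences. The estimator is that of [1].

> **Algorithm 1 (Filtering estimator [1]).** Given $x_1,\dots,x_n$ and $\sigma^2$, set $S=[n]$ and repeat:
>
> 1. Compute the top eigenvalue $\lambda$ of $\Sigma_S$ and a corresponding unit eigenvector $v$.
> 2. If $\lambda<32\sigma^2$ or $\lambda=0$, return $\widehat\theta=\mu_S$.
> 3. Otherwise, delete one index $i$ from $S$, drawn with probability proportional to $(v^T(x_i-\mu_S))^2$.

The clause $\lambda=0$ matters only when $\sigma=0$, where Step 3 could otherwise be undefined.

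**Theorem 2 (Main theorem of [1], with explicit constants).** *Let $x_1,\dots,x_n\in\mathbb R^p$ be arbitrary. Let $G\subseteq[n]$ satisfy $\|\Sigma_G\|\le\sigma^2$, and put $b=n-|G|$. Let $\delta\in(0,1)$, and suppose that*

$$\eta:=\frac{3b+\log_2(1/\delta)}{n}\le\frac1{16}.$$

*Then, with probability at least $1-\delta$, Algorithm 1 stops after at most $2b+\log_2(1/\delta)$ deletions, and*

$$\|\widehat\theta-\mu_G\|\le7\sigma\sqrt\eta.$$

**Remark:** To obtain the statement in [1], take $\sigma^2=\|\Sigma_G\|$. Whenever $b+\log(1/\delta)\le n/48$, the theorem gives $O(b+\log(1/\delta))$ deletions and

$$\|\widehat\theta-\mu_G\|\le13\,\|\Sigma_G\|^{1/2}\Big(\frac bn+\frac{\log(1/\delta)}n\Big)^{1/2}.$$

Applying Theorem 2 to the set from Theorem 1 gives one guarantee for both models.

**Corollary 1.** *In the setting of Theorem 1, suppose $\alpha\le1/80$. With probability at least $1-2\delta$, Algorithm 1 makes at most $4\alpha n$ deletions, and*

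$$\|\widehat\theta-\mu\|\le18\sigma\sqrt\alpha\lesssim\sqrt{\frac{\operatorname{tr}\Sigma}{n}}+\sigma\sqrt{\epsilon+\frac{\log(1/\delta)}n}.$$

### 3.1 Heavy-Tailed Estimation

Take $\epsilon=0$ and $\sigma^2=C_0\|\Sigma\|$. The error is $\lesssim\mathrm{OPT}_{n,\Sigma,\delta}$ as soon as $r(\Sigma)+\log(1/\delta)\le n/80$. The corresponding result in [1] assumes bounded fourth moments and a sample size at least quadratic in $r(\Sigma)$.

### 3.2 Huber's $\epsilon$-contamination

Suppose $\gamma:=\epsilon+\log(1/\delta)/n\le1/240$, and take $\sigma^2=C_0\big(\|\Sigma\|+\operatorname{tr}\Sigma/(n\gamma)\big)$. Then $\alpha\le3\gamma$, and with no condition on $r(\Sigma)$,

$$\|\widehat\theta-\mu\|\lesssim\mathrm{OPT}_{n,\Sigma,\delta}+\sqrt{\epsilon\|\Sigma\|}.$$

Appendix A.4 checks that Corollary 1 also gives all four corollaries of [1, Sections 3.1–3.2], with the values of $\sigma^2$ used there.

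**Discussion.** Table 1 compares the two proofs of the main theorem. Ours never introduces the mean or covariance of the surviving good points, or an auxiliary stopping time.

| Step | Proof in [1] | Appendix A.2 |
|---|---|---|
| Accuracy on stopping | Coupling lemma and total variation estimates | Inequality (5) |
| Good points are rarely deleted | Score lemma and two covariance comparisons | Inequality (5) again |
| Number of deletions | Stopped supermartingale and Azuma–Hoeffding | Union bound |

*Table 1: Ingredients in the proof of Theorem 2.*

The two theorems of [1] on the ball oracle are not needed on this route, and we do not reprove them. We also do not treat the computationally intractable estimators of [1, Section 4].

## 4 Conclusion

Both the accuracy and the running time of the randomized filter follow from one fact: a zero-sum vector that is constant on most coordinates has little mass on them. With the sequential oracle, this gives a self-contained proof that the filter attains the optimal finite-covariance rate in both models. We have not optimized the constants or the tolerated fraction of outliers.

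## References

[1] A. Prasad, S. Balakrishnan and P. Ravikumar. A unified approach to robust mean estimation. arXiv:1907.00927, 2019.

[2] G. Lugosi and S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.* 47, 2019.

[3] S. B. Hopkins. Mean estimation with sub-Gaussian rates in polynomial time. *Ann. Statist.* 48, 2020.

[4] I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra and A. Stewart. Robust estimators in high dimensions without the computational intractability. arXiv:1604.06443, 2016.

[5] K. A. Lai, A. B. Rao and S. Vempala. Agnostic estimation of mean and covariance. arXiv:1604.06968, 2016.

[6] I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra and A. Stewart. Being robust (in high dimensions) can be practical. arXiv:1703.00893, 2017.

[7] H. Xu, C. Caramanis and S. Mannor. Outlier-robust PCA: the high-dimensional case. *IEEE Trans. Inform. Theory* 59, 2013.

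[8] I. Diakonikolas and D. M. Kane. Recent advances in algorithmic high-dimensional robust statistics. arXiv:1911.05911, 2019.

[9] B. Zhu, J. Jiao and J. Steinhardt. Robust estimation via generalized quasi-gradients. arXiv:2005.14073, 2020.

[10] S. B. Hopkins, J. Li and F. Zhang. Robust and heavy-tailed mean estimation made simple, via regret minimization. arXiv:2007.15839, 2020.

[11] Lecture 5: Filtering from spectral signatures. Course notes, CSE 599K, University of Washington, 2025.

[12] J. Depersin and G. Lecué. Robust sub-Gaussian estimation of a mean vector in nearly linear time. *Ann. Statist.* 50, 2022.

[13] I. Diakonikolas, D. M. Kane and A. Pensia. Outlier robust mean estimation with subgaussian rates via stability. arXiv:2007.15618, 2020.

[14] R. I. Oliveira, Z. F. Rico and P. Thompson. The optimization landscape of robust high-dimensional mean estimation: stability, moment adaptation, and mirror descent reweighting. arXiv:2611.14966, 2026.

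[15] J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41, 2012.

[16] N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.* 41, 2013.

[17] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[18] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48, 2012.

## A Proofs

### A.1 Proof of Theorem 1

**A scalar inequality.** For $a\ge0$ and $\beta\in\mathbb R$, define

$$\varphi(a,\beta)=\begin{cases}\dfrac1{1-a}\exp\Big(\dfrac{a+2\beta+\beta^2}{1-a}\Big)&\text{if }a+\beta^2\le\frac12,\\[2mm] e&\text{otherwise.}\end{cases}$$

There is a universal $K\ge7$ such that

$$\varphi(a,\beta)\le1+2\beta+K(a+\beta^2). \tag{3}$$

Indeed, on the compact convex set $\{a\ge0,\ a+\beta^2\le\frac12\}$, Taylor's theorem gives $\varphi=1+2a+2\beta+O(a^2+\beta^2)$, and $a^2\le a$. Off this set, the right side of (3) is at least $(1+\beta)^2+(K-1)/2>e$. We fix $C_0=4K$.

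**The oracle.** Translate so that $\mu=0$, and label each sample by the component of (1) that produced it. Start from $M_0=(n\sigma^2/4)I$ and $s_0=0\in\mathbb R^p$. At step $t=1,\dots,n$, put

$$N=M_{t-1}+K\Sigma,\qquad a=x_t^TN^{-1}x_t,\qquad\beta=x_t^TN^{-1}s_{t-1}.$$

If $x_t$ came from $P$ and $a+\beta^2\le\frac12$, accept it and set $(M_t,s_t)=(N-x_tx_t^T,\ s_{t-1}+x_t)$. Otherwise, reject it and set $(M_t,s_t)=(N,s_{t-1})$.

Every $M_t$ is positive definite, since $N-x_tx_t^T\succeq(1-a)N$. Writing $G$ for the set of accepted indices, we have $s_n=\sum_{i\in G}x_i$ and

$$M_n+\sum_{i\in G}x_ix_i^T=M_0+Kn\Sigma\preceq\frac{n\sigma^2}{2}I. \tag{4}$$

**Controlling one step.** Let $b_t$ count the rejections in the first $t$ steps, and set

$$F(M,s)=s^TM^{-1}s-\log\det M,\qquad Z_t=\exp\big(b_t+F(M_t,s_t)\big).$$

Condition on the first $t-1$ steps, and write $s=s_{t-1}$ and

$$g=\operatorname{tr}(N^{-1}\Sigma)+s^TN^{-1}\Sigma N^{-1}s\ge0.$$

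The function $F(\cdot,s)$ is convex on positive definite matrices, and its derivative at $N$ in the direction $-\Sigma$ is $g$. Hence $F(N,s)\le F(M_{t-1},s)-Kg$.

If $x_t$ is accepted, the Sherman–Morrison formula and the identity $\det(N-x_tx_t^T)=(1-a)\det N$ give

$$F(M_t,s_t)-F(N,s)=2\beta+a+\frac{(a+\beta)^2}{1-a}-\log(1-a)=\log\varphi(a,\beta).$$

If it is rejected, then $F(M_t,s_t)=F(N,s)$ and $b_t=b_{t-1}+1$. Thus $Z_t/Z_{t-1}\le e^{-Kg}\varphi(a,\beta)$ when $x_t$ comes from $P$, and $Z_t/Z_{t-1}\le e$ when it comes from $Q$. Under $P$ we have $\mathbb E\beta=0$ and $\mathbb E(a+\beta^2)=g$. So (3) yields

$$\mathbb E\big[Z_t/Z_{t-1}\mid\text{first }t-1\text{ steps}\big]\le(1-\epsilon)e^{-Kg}(1+Kg)+\epsilon e\le e^{2\epsilon}.$$

**Controlling the accepted set.** By Markov's inequality, $Z_n\le e^{2\epsilon n}Z_0/\delta$ with probability at least $1-\delta$. By (4),

$$\log\frac{\det M_n}{\det M_0}\le\log\det\Big(I+\frac{C_0\Sigma}{\sigma^2}\Big)\le\frac{C_0\operatorname{tr}\Sigma}{\sigma^2}.$$

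On this event, taking logarithms therefore gives

$$b_n+s_n^TM_n^{-1}s_n\le\alpha n.$$

In particular, $n-|G|=b_n\le\alpha n$, so $|G|\ge n/2$. Now (4) gives $\Sigma_G\preceq|G|^{-1}\sum_{i\in G}x_ix_i^T\preceq\sigma^2I$. It also gives $M_n\preceq(n\sigma^2/2)I$, so $\|s_n\|^2\le\alpha n^2\sigma^2/2$ and $\|\mu_G\|\le\sigma\sqrt{2\alpha}$. ∎

### A.2 Proof of Theorem 2

Put $m=2b+\lfloor\log_2(1/\delta)\rfloor$. Let $S\subseteq[n]$ be any set with $|S|\ge n-m$. Then $A=S\cap G$ has $|A|\ge(1-\eta)n\ge15n/16$. For a unit vector $v$, define $u,w\in\mathbb R^n$ by

$$u_i=v^T(x_i-\mu_S)\,\mathbb I\{i\in S\},\qquad w_i=v^T(x_i-\mu_G)\,\mathbb I\{i\in G\}.$$

Then $\|u\|^2=|S|\,v^T\Sigma_Sv$ and $\|w\|^2\le n\sigma^2$.

The vector $u-w$ sums to zero and equals the constant $d=v^T(\mu_G-\mu_S)$ on $A$. Its inner product with $\mathbf 1_A-\frac{|A|}n\mathbf 1_{[n]}$ is therefore $|A|d$. The latter vector has squared norm $|A|(1-|A|/n)\le\eta|A|$, so Cauchy–Schwarz gives

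$$\|u_A-w_A\|=\sqrt{|A|}\,|d|\le\sqrt\eta\,\big(\|u\|+\|w\|\big). \tag{5}$$

**If the algorithm stops at $S$,** then $\|u\|^2\le32n\sigma^2$ for every $v$. Taking the supremum over $v$ in (5),

$$\|\mu_S-\mu_G\|\le\sqrt{16/15}\,(\sqrt{32}+1)\,\sigma\sqrt\eta\le7\sigma\sqrt\eta.$$

**If the algorithm continues at $S$,** let $v$ be the eigenvector it uses. Then $u\ne0$ and $\|u\|^2\ge32\sigma^2|S|\ge30n\sigma^2$, so $\|w\|\le\|u\|/5$. By (5) and the triangle inequality,

$$\|u_A\|\le\|w\|+\tfrac14\big(\|u\|+\|w\|\big)\le\tfrac12\|u\|.$$

The deleted index thus lies in $G$ with probability $\|u_A\|^2/\|u\|^2\le1/4$.

**Counting the deletions.** Each of the first $m+1$ rounds starts from a set of size at least $n-m$. Whatever happened earlier, it deletes an index of $G$ with conditional probability at most $1/4$ (or zero, if the algorithm has stopped). Hence any $j$ prescribed rounds among these all delete from $G$ with probability at most $4^{-j}$.

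Only $b$ indices lie outside $G$, so among $m+1$ deletions at least $m+1-b$ are from $G$. A union bound over their positions gives

$$\Pr(\text{more than }m\text{ deletions})\le2^{m+1}\,4^{-(m+1-b)}=2^{2b-m-1}\le\delta.$$

Outside this event, the algorithm stops at a set with $|S|\ge n-m$, and the first case bounds its error. ∎

### A.3 Proof of Corollary 1

Condition on a sample for which the set $G$ of Theorem 1 exists. Then $b\le\alpha n$ and $\log_2(1/\delta)\le2\alpha n$, so $\eta\le5\alpha\le1/16$. By Theorem 2, with conditional probability at least $1-\delta$, there are at most $4\alpha n$ deletions and

$$\|\widehat\theta-\mu\|\le\|\widehat\theta-\mu_G\|+\|\mu_G-\mu\|\le(7\sqrt5+\sqrt2)\,\sigma\sqrt\alpha\le18\sigma\sqrt\alpha.\qquad∎$$

### A.4 Recovering the Corollaries of [1]

Here we take $\delta\le1/2$, so that replacing $\delta$ by $\delta/2$ in Corollary 1 changes only constants. (We read the range $(0.5,1)$ printed in [1] as that of the confidence $1-\delta$. Theorem 2 covers either reading.)

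Put $L=\log(p/\delta)$ and $\gamma=\epsilon+\log(1/\delta)/n$. As in [1], assume that $\gamma$ is below a small universal constant. The four corollaries use $\sigma^2=C\|\Sigma\|+\kappa\operatorname{tr}\Sigma$ for various $\kappa\ge0$, and we take $C=C_0$. Then $\alpha\lesssim\gamma+\min\{r(\Sigma),1/\kappa\}/n$. Whenever this is small, Corollary 1 gives

$$\|\widehat\theta-\mu\|\lesssim\mathrm{OPT}_{n,\Sigma,\delta}+\sqrt{\epsilon\|\Sigma\|}+\sqrt{\kappa\gamma\operatorname{tr}\Sigma}.$$

- **Fourth moments, $\epsilon=0$.** Here $\kappa=0$, and [1] assumes $r(\Sigma)^2L^2\le cn\log(1/\delta)$ for a small constant $c$. Since $L\ge\log(1/\delta)\ge\log2$, this gives $\alpha\lesssim c$. The error is $\lesssim\mathrm{OPT}_{n,\Sigma,\delta}$.
- **Second moments, in either model.** Here $\kappa=L/(n\gamma)$, so $\alpha\lesssim\gamma$. The error is $\lesssim\sqrt{\epsilon\|\Sigma\|}+\sqrt{L\operatorname{tr}\Sigma/n}$.
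- **Fourth moments, with contamination.** Here $\kappa=L/(n\sqrt\gamma)$, so $\alpha\lesssim\sqrt\gamma$. The error is $\lesssim\mathrm{OPT}_{n,\Sigma,\delta}+\sqrt{\epsilon\|\Sigma\|}+\gamma^{1/4}\sqrt{L\operatorname{tr}\Sigma/n}$.

These imply the four bounds of [1], and no fourth moment was used. ∎
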